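# Normalising constant and phase transition of the $\mathcal G$-Wishart distribution on graphs of large degree

Claude

*Autonomous unpublished manuscript*

## Summary

On a decomposable graph, a standard $\mathcal G$-Wishart matrix splits into independent normal and chi-squared variables, and its normalising constant is a product of gamma functions. We obtain asymptotic counterparts of these facts for non-decomposable graphs whose degrees are of a common order $d\to\infty$ and which have $o(d^3)$ four-cycles per vertex. The scale matrix is the identity and the shape parameter $\delta\ge2$ is $O(d)$. Up to $o(1)$ per edge, the log normalising constant is the value of an explicit concave maximisation with one variable per vertex. With an explicit correction, this value is a lower bound on every graph when $\delta>2$. The off-diagonal entries are independent normal variables, up to relative entropy $o(1)$ per edge, with variances given by the maximiser. On regular graphs of this class there is a third-order phase transition at $\delta=d$.

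On sparse quasi-random graphs we also find the correlation of two typical non-adjacent variables in both phases. If in addition $\delta=o(d)$, the posterior distribution of a typical marginal covariance matrix of fixed size is asymptotically that of the saturated model, uniformly in the sample size and on average under the prior predictive distribution. For fixed $\delta>2$ on these graphs, the smallest eigenvalues have the same limit as those of a full Wishart matrix.

*Some key words*: Conjugate distribution; Covariance selection model; Hard edge; Hyper inverse Wishart distribution; Non-decomposable graph; Normalising constant; Phase transition.

## 1. Introduction

A covariance selection model (Dempster, 1972) requires the inverse covariance matrix $K=\Sigma^{-1}$ to vanish at the missing edges of a graph $\mathcal G$. For decomposable graphs, Dawid & Lauritzen (1993) introduced the hyper inverse Wishart prior. Roverato (2000) showed that under this prior $K$ is a Wishart matrix conditioned on its zero pattern, a description which makes sense for every graph and defines the $\mathcal G$-Wishart distribution (Roverato, 2002). He also used a perfect elimination scheme to express the normalising constant through one index per vertex, and to reduce $K$ to independent variables.

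Without such a scheme the normalising constant is the main obstacle to using the prior; see Gehrmann & Tjelmeland (2026). Atay-Kayis & Massam (2005) gave a Monte Carlo method. Uhler, Lenkoski & Richards (2018) and Wong, Moffa & Kuipers (2024) gave exact representations, which can be evaluated for special graphs. Mohammadi, Massam & Letac (2023) approximated the effect of deleting an edge by ignoring the paths of length greater than two between its endpoints. We know of no published asymptotic evaluation for a general class of non-decomposable graphs whose degrees are comparable with the shape parameter $\delta$ or larger. This is the relevant range for the customary prior, which has $\delta=3$ and identity scale.

In this paper we give such an evaluation for graphs with large, comparable degrees and few four-cycles. The class contains hypercubes, periodic lattices of growing dimension, and random graphs on $p$ vertices with $\log p\ll d\ll p$. Its members need not be regular, and every edge may lie on many short cycles. Roverato's indices are replaced by the solution of a system of equations on the graph, and the same solution describes the distribution of $K$. The solution is nonzero exactly when $\delta$ is below the largest eigenvalue of the adjacency matrix, and it measures the share of each variance that comes from very small eigenvalues of $K$.

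We treat the identity scale matrix, to which any diagonal scale reduces. Posterior normalising constants are not evaluated.

Notation and two exact distributional results are given in § 2, and the maximisation problem is studied in § 3. The normalising constant is evaluated in § 4, and the distribution of $K$ is described in § 5. In § 6 we derive the consequences for $\Sigma$ and for posterior inference.

## 2. Background

### 2·1. *The $\mathcal G$-Wishart distribution*

Let $\mathcal G=(V,E)$ have $p$ vertices, $\nu$ edges and adjacency matrix $G$. A vertex $x$ has neighbours $\mathrm{bd}(x)$, closure $\mathrm{cl}(x)=\mathrm{bd}(x)\cup\{x\}$ and degree $d_x$. The average degree is $d=2\nu/p$. For a matrix, $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ denote the determinant, the operator norm and the Frobenius norm.

Let $M^+(\mathcal G)$ be the cone of positive definite matrices with zeros at the missing edges. For $\delta\ge2$ we write $K\sim W_{\mathcal G}(\delta)$ if the diagonal of $K$ and the vector $K_E=(K_e:e\in E)$ have joint density

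$$
\frac{\exp\{\ell(K)\}}{I_{\mathcal G}(\delta)},\qquad \ell(K)=\frac{\delta-2}{2}\log|K|-\frac12\operatorname{tr}K,\qquad K\in M^+(\mathcal G). \tag{1}
$$

This density is log-concave, and by homogeneity $\operatorname{tr}K\sim\chi^2_{p(\delta+d)}$. We use the notation $\mathrm{IW}(\delta,B)$ of Roverato (2000) for the inverse Wishart distribution, so that $\Sigma\sim\mathrm{IW}(\delta,I)$ when $\mathcal G$ is complete. Given $K$, we let $X\sim N(0,\Sigma)$. Variances and correlations of components of $X$ are always computed given $K$.

Order the vertices and let $\nu_x$ count the neighbours which follow $x$. For a perfect elimination scheme, $I_{\mathcal G}(\delta)$ equals

$$
\prod_{x\in V}(2\pi)^{\nu_x/2}\,2^{(\delta+\nu_x)/2}\,\Gamma\{(\delta+\nu_x)/2\}; \tag{2}
$$

see Roverato (2000, Proposition 2). For any graph and ordering, $I_{\mathcal G}(\delta)$ is (2) times the expectation of a variable in $(0,1]$ (Atay-Kayis & Massam, 2005).

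Limits are taken along sequences of pairs $(\mathcal G,\delta)$. We use the following conditions, and implied constants may depend on $c$.

*Condition* 1. For a constant $c$, all degrees lie in $[d/c,\,cd]$, $2\le\delta\le cd$, and $d\to\infty$.

*Condition* 2. The quantity $\omega=\operatorname{tr}(G^4)/(pd^3)$ tends to zero.

Note that $\omega\ge1/d$. Under Condition 1 there are $O(pd^3)$ four-cycles, and Condition 2 says that there are $o(pd^3)$. It holds whenever any two vertices have $o(d)$ common neighbours, which covers the examples of § 1.

### 2·2. *Elimination of one vertex*

Fix $x\in V$ and put $N=\mathrm{bd}(x)$, $w=(K_{xy}:y\in N)$ and $\gamma_x=1/\Sigma_{xx}$. Let $K_{-x}$ be $K$ without row and column $x$. Then $\Sigma'=(K_{-x})^{-1}$ is the covariance matrix of the other variables given $X_x$. The next lemma is the calculation behind column-wise Gibbs samplers (Wang, 2012).

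**Lemma 1.** *Let $b_e\ge0$ for $e\in E$, let $K$ have density proportional to $\exp\{\ell(K)-\frac12\sum_eb_eK_e^2\}$, and put $B=\operatorname{diag}(b_{xy}:y\in N)$. Then $K_{xx}=\gamma_x+w^{\mathrm T}\Sigma'_{NN}w$. Given $K_{-x}$, the variables $\gamma_x$ and $w$ are independent, with*

$$
\gamma_x\sim\chi^2_\delta,\qquad w\sim N\{0,(\Sigma'_{NN}+B)^{-1}\}.
$$

*Proof.* The first identity is Schur's formula. Replacing $K_{xx}$ by $\gamma_x$ has unit Jacobian, and $|K|=\gamma_x|K_{-x}|$. The matrix $K$ is positive definite exactly when $K_{-x}$ is and $\gamma_x>0$. The conditional density therefore factorises as stated. □

**Lemma 2.** *Let $K\sim W_{\mathcal G}(\delta)$, $x\in A\subseteq V$, $A'=A\setminus\{x\}$ and $M=(\Sigma_{AA})^{-1}$. Let $r_j$ be the canonical correlations between $X_{A'}$ and $X_N$ given $X_x$, of which there are at most $|A|-1$. Then*

$$
M_{xx}=\gamma_x+\sum_jr_j^2Z_j^2, \tag{3}
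$$

*where, given $K_{-x}$ and $\gamma_x$, the $Z_j$ are independent $N(0,1)$. Moreover $\mathbb EM_{xy}^2\le\delta+|A|-1$ for $y\in A'$.*

*Proof.* The regression coefficients of $X_{A'}$ on $X_x$ are $\beta=-\Sigma'_{A'N}w$. Partitioned inversion gives

$$
M_{A'A'}=(\Sigma'_{A'A'})^{-1},\qquad M_{A'x}=-M_{A'A'}\beta,\qquad M_{xx}=\gamma_x+\beta^{\mathrm T}M_{A'A'}\beta .
$$

Given $K_{-x}$, the vector $\beta$ is centred normal with covariance $\Gamma=\Sigma'_{A'N}(\Sigma'_{NN})^{-1}\Sigma'_{NA'}\preceq\Sigma'_{A'A'}$. The nonzero eigenvalues of $M_{A'A'}\Gamma$ are the nonzero $r_j^2$, which gives (3). The conditional covariance of $M_{A'x}$ is at most $M_{A'A'}$. Hence $\mathbb EM_{xy}^2\le\mathbb EM_{yy}$, and we apply (3) at $y$. □

If $A$ consists of $x$ and the vertices after it, $M_{xx}$ is a squared Cholesky pivot of $K$. For a perfect elimination scheme, $\nu_x$ of the $r_j$ equal one and the others vanish, as in Roverato (2000, Theorem 3).

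## 3. A maximisation problem on the graph

For $u,v\ge0$ and $s\in[0,\infty)^V$ define

$$
\sigma^2(u,v)=\frac{(\delta+u)(\delta+v)}{\delta+u+v}=\delta+\frac{uv}{\delta+u+v}, \tag{4}
$$

$$
L(s)=\frac12\sum_{x\in V}\{\delta\log(\delta+s_x)-(\delta+s_x)\}+\frac12\sum_{xy\in E}\log\{2\pi\sigma^2(s_x,s_y)\}, \tag{5}
$$

and put $\Lambda_{\mathcal G}(\delta)=\sup_sL(s)$. The function (4) lies between $\frac12\{\delta+\min(u,v)\}$ and $\delta+\min(u,v)$. Its partial derivatives in $u$, $v$ and $\delta$ lie in $[0,1]$.

**Proposition 1.** *For every graph, $L$ is strictly concave after an increasing transformation of each coordinate, and has a unique maximiser $t$. Furthermore:*

(i) *for every vertex,*

$$
t_x=\sum_{y\in\mathrm{bd}(x)}\frac{t_y}{\delta+t_x+t_y},\qquad t_x\le d_x,\qquad \delta+2t_x\ge\min_yd_y; \tag{6}
$$

(ii) *$t=0$ if and only if $\delta$ is at least the largest eigenvalue of $G$;*

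(iii) *for every $s\in[0,\infty)^V$,*

$$
\Lambda_{\mathcal G}(\delta)-L(s)\ge\sum_{x\in V}\frac{|s_x-t_x|^3}{6\{\delta+2\max(s_x,t_x)\}^2}. \tag{7}
$$

The proof is in the Appendix.

The $t_x$ play the part of the indices $\nu_x$ in (2). An elimination scheme gives each edge to one of its endpoints, and $\nu_x$ is the amount received by $x$. In (6) the edge $xy$ is divided in the proportions $t_y:t_x:\delta$, with the first share going to $x$, the second to $y$ and the third to neither.

## 4. The normalising constant

We begin with an inequality which needs no assumption on the graph.

**Theorem 1.** *For every graph and every $\delta>2$,*

$$
\log I_{\mathcal G}(\delta)\ge\Lambda_{\mathcal G}(\delta)+\frac\nu2\log\Big(1-\frac2\delta\Big)-\frac p2\log\frac{\delta}{4\pi}. \tag{8}
$$

*For every sequence with $d\to\infty$ and $2\le\delta=O(d)$,*

$$
\log I_{\mathcal G}(\delta)\ge\Lambda_{\mathcal G}(\delta)-O(\nu d^{-1/2}\log d). \tag{9}
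$$

*Proof.* Let $Z(b)$ and $\mathbb E_b$ be the normalising constant and the expectation for the density in Lemma 1, and put $\mu=1/(\delta-2)$. That lemma gives $\mathbb E_b\Sigma_{yy}=\mu$ for every $b$. A diagonal entry of the inverse of a positive definite matrix is at least the reciprocal of the corresponding entry, and $\Sigma'_{yy}\le\Sigma_{yy}$. By Jensen's inequality, therefore,

$$
\mathbb E_bK_{xy}^2\ge\mathbb E_b(\Sigma'_{yy}+b_{xy})^{-1}\ge(\mu+b_{xy})^{-1}\qquad(xy\in E). \tag{10}
$$

Since $\partial\log Z/\partial b_e=-\frac12\mathbb E_bK_e^2$, the function $Z(b)\prod_e\{(\mu+b_e)/(2\pi)\}^{1/2}$ is nonincreasing in each $b_e$. By Fatou's lemma, its limit as all $b_e\to\infty$ is at least the normalising constant of the graph with no edges. Thus

$$
Z(b)\ge\{2^{\delta/2}\Gamma(\delta/2)\}^p\prod_{e\in E}\Big(\frac{2\pi}{\mu+b_e}\Big)^{1/2}. \tag{11}
$$

Put $u_x=1+t_x/\delta$ and $b_{xy}=\mu(u_x+u_y-2)\ge0$. In the integral defining $I_{\mathcal G}(\delta)$, multiply row and column $x$ of $K$ by $u_x^{1/2}$. This gives

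$$
I_{\mathcal G}(\delta)=Z(b)\Big\{\prod_xu_x^{(\delta+d_x)/2}\Big\}\mathbb E_be^{D/2},\qquad D=\sum_eb_eK_e^2-\sum_x(u_x-1)K_{xx}.
$$

By Lemma 1, $\mathbb E_bK_{xx}=\delta+d_x-\sum_{y\in\mathrm{bd}(x)}b_{xy}\mathbb E_bK_{xy}^2$. Using (10),

$$
\mathbb E_bD=\sum_{xy\in E}(u_x+u_y-1)b_{xy}\mathbb E_bK_{xy}^2-\sum_x(u_x-1)(\delta+d_x)\ge-\delta\sum_x(u_x-1).
$$

Now apply Jensen's inequality, (11), and Stirling's bound $2^{\delta/2}\Gamma(\delta/2)\ge(4\pi/\delta)^{1/2}(\delta/e)^{\delta/2}$. The result is (8), because

$$
2L(t)=p\delta\log(\delta/e)+\nu\log(2\pi\delta)+\sum_x\{(\delta+d_x)\log u_x-\delta(u_x-1)\}-\sum_{xy\in E}\log(u_x+u_y-1).
$$

For (9), let $h=d^{1/2}$. The inequalities $|K|\le(\operatorname{tr}K/p)^p$ and $\mathbb E(\chi^2_m)^a\le(m+2a)^a$ give

$$
I_{\mathcal G}(\delta+h)=I_{\mathcal G}(\delta)\,\mathbb E|K|^{h/2}\le I_{\mathcal G}(\delta)(\delta+d+h)^{ph/2}.
$$

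By (5), $\Lambda_{\mathcal G}(\delta+h)\ge\Lambda_{\mathcal G}(\delta)-ph/2$. It remains to apply (8) at $\delta+h$. □

Our main result is that this bound is attained when four-cycles are few.

**Theorem 2.** *Under Conditions 1 and 2,*

$$
\log I_{\mathcal G}(\delta)=\Lambda_{\mathcal G}(\delta)+O(\omega^{1/6}\nu).
$$

The proof compares $\ell(K)$ with a normal log density whose variances are read from a resolvent of $K$. Put

$$
\zeta=\omega^{1/6},\qquad z=\zeta d,\qquad a_x=1/\{(K+zI)^{-1}\}_{xx}.
$$

Let $q_s$ be the density of independent variables $N\{0,\sigma^2(s_x,s_y)\}$ indexed by $xy\in E$.

**Lemma 3.** *Under Conditions 1 and 2 there are an integer $\bar s=O(d)$ and a function $s=s(K)$ with values in $\{0,\ldots,\bar s\}^V$ such that $\delta+s_x\ge z$, $\mathbb E(a_x-\delta-s_x)^2=O(1)$ uniformly in $x$, and*

$$
\ell(K)\le L(s)+\log q_s(K_E)+\varepsilon,\qquad \mathbb E|\varepsilon|=O(\zeta\nu). \tag{12}
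$$

The proof is in the Appendix.

*Proof of Theorem* 2. Write $H$ for differential entropy, so that $\log I_{\mathcal G}(\delta)=H(K)+\mathbb E\ell(K)$. Since $K_{xx}\sim\chi^2_{\delta+d_x}$, we have $H(K)\le H(K_E)+O(p\log d)$. As $\zeta\ge d^{-1/6}$, (9) and (12) give

$$
\Lambda_{\mathcal G}(\delta)-O(\zeta\nu)\le\log I_{\mathcal G}(\delta)\le\mathbb EL(s)+\{H(K_E)+\mathbb E\log q_s(K_E)\}+O(\zeta\nu). \tag{13}
$$

The value $q_s(K_E)$ is at most the sum of the densities over all $(\bar s+1)^p$ possible indices. By Gibbs' inequality, the term in braces is therefore at most $p\log(\bar s+1)=O(\zeta\nu)$. Finally $L(s)\le\Lambda_{\mathcal G}(\delta)$. □

For regular graphs the maximisation is explicit. Define

$$
f(v)=\tfrac12\{\delta\log(\delta+v)-\delta-v\}+\tfrac14d\log\{2\pi\sigma^2(v,v)\},\qquad f'(v)=\frac{v(d-\delta-2v)}{2(\delta+v)(\delta+2v)},
$$

so that $f$ is largest at $t_0=(d-\delta)_+/2$. By the inequality of arithmetic and geometric means, $\sigma^2(u,v)\le\sigma(u,u)\sigma(v,v)$. Hence, on any graph,

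$$
L(s)\le\sum_xf(s_x)+\frac14\sum_x(d_x-d)\log\{\sigma^2(s_x,s_x)/d\}, \tag{14}
$$

with equality for constant $s$. On a regular graph it follows that $t_x=t_0$.

**Corollary 1.** *For $d$-regular graphs satisfying Conditions 1 and 2,*

$$
\frac1p\log I_{\mathcal G}(\delta)=o(d)+\begin{cases}\dfrac\delta2\log\delta-\dfrac\delta2+\dfrac d4\log(2\pi\delta)&(\delta\ge d),\\[3mm] \dfrac\delta2\log\dfrac{d+\delta}2-\dfrac{d+\delta}4+\dfrac d4\log\dfrac{\pi(d+\delta)^2}{2d}&(\delta\le d).\end{cases}
$$

As $\delta/d$ increases to one, the second expression exceeds the first by $(d-\delta)^3/(48d^2)$ to leading order. The transition is thus of third order.

Condition 2 cannot be omitted. For fixed $\delta$, Corollary 1 gives $I_{\mathcal G}(\delta)^{2/\nu}\sim2\pi d/(4e)$, whereas for disjoint cliques of size $d+1$ formula (2) gives $2\pi d/e^{3/2}$. These are the asymptotic extremes among all $d$-regular graphs. The lower one follows from Theorem 1. The upper one follows by averaging the logarithm of the bound (2) over all orderings, since each $\nu_x$ is then uniform on $\{0,\ldots,d\}$.

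## 5. Approximation by independent normal variables

For the maximiser $t$ of Proposition 1, put

$$
\sigma_{xy}^2=\sigma^2(t_x,t_y),\qquad \theta_x=t_x/(\delta+t_x),
$$

so that $\sigma^2_{xy}=\delta/(1-\theta_x\theta_y)$. Let $\mathcal G-e$ be the graph with the edge $e$ removed.

**Theorem 3.** *Let $K\sim W_{\mathcal G}(\delta)$ and assume Conditions 1 and 2.*

(i) *The relative entropy of the distribution of $K_E$ with respect to that of independent $N(0,\sigma_e^2)$ variables is $o(\nu)$.*

(ii) *Uniformly over all but $o(\nu)$ edges,*

$$
I_{\mathcal G}(\delta)/I_{\mathcal G-e}(\delta)=(2\pi\sigma_e^2)^{1/2}\{1+o(1)\}.
$$

(iii) *For a uniformly chosen vertex $x$, and with $z=\omega^{1/6}d=o(d)$,*

$$
\{(K+zI)^{-1}\}_{xx}/\Sigma_{xx}=1-\theta_x+o_p(1).
$$

*Proof.* From (13) and the two upper bounds which follow it,

$$
\Lambda_{\mathcal G}(\delta)-\mathbb EL(s)=O(\zeta\nu),\qquad -H(K_E)-\mathbb E\log q_s(K_E)\le O(\zeta\nu).
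$$

By (7), the first relation implies

$$
\sum_x\mathbb E|s_x-t_x|^3=O(\zeta pd^3). \tag{15}
$$

By the second, (i) will follow from $\mathbb E\log\{q_s(K_E)/q_t(K_E)\}\le o(\nu)$.

For $e=xy$ put $\tilde\sigma_e^2=\sigma^2(s_x,s_y)$ and $\eta_e=(|s_x-t_x|+|s_y-t_y|)/d$. By (6), $\sigma_e^2$ is of exact order $d$. Also $\tilde\sigma_e^2\ge\zeta d/2$ and $|\tilde\sigma_e^2-\sigma_e^2|\le\eta_ed$. Hence, for a constant $C$,

$$
2\log\frac{q_s(K_E)}{q_t(K_E)}=\sum_e\Big\{\log\frac{\sigma_e^2}{\tilde\sigma_e^2}+K_e^2\Big(\frac1{\sigma_e^2}-\frac1{\tilde\sigma_e^2}\Big)\Big\}\le C\sum_e\eta_e\Big(\log\frac1\zeta+\frac{K_e^2}d\Big).
$$

Lemmas 1 and 2 give $\mathbb EK_e^4=O(d^2)$. By (15) and Hölder's inequality, the right side has expectation $O\{\nu\zeta^{1/3}\log(1/\zeta)\}$. This proves (i).

Since $q_t$ is a product, the relative entropies of the individual $K_e$ also sum to $o(\nu)$. Outside a set of $o(\nu)$ edges, therefore, $K_e/\sigma_e$ converges in distribution to $N(0,1)$ along every choice of edges. The density of $K_e$ is log-concave (Prékopa, 1973), and its value at zero is $I_{\mathcal G-e}(\delta)/I_{\mathcal G}(\delta)$. Log-concave densities which converge weakly to a continuous density converge uniformly (Cule & Samworth, 2010, Proposition 2). This proves (ii).

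The ratio in (iii) is $\gamma_x/a_x$. Here $\gamma_x=\delta+o_p(d)$, while $a_x=\delta+t_x+o_p(d)$ by Lemma 3 and (15). Finally $\delta+t_x\ge d/(2c)$ by (6). □

For example, take a hypercube of large dimension $d$ and $\delta=3$. The ratio in (ii) is asymptotic to $(\pi d/2)^{1/2}$, whereas the approximation of Mohammadi et al. (2023) gives the value 4 for every $d$.

Adding $zI$ to $K$ has little effect on eigenvalues much larger than $z$. Part (iii) thus says that a proportion at least $\theta_x-o_p(1)$ of the variance of $X_x$ comes from eigenvalues of size $o(d)$, although the diagonal of $K$ is of order $d$. The mechanism resembles condensation in the spherical model (Berlin & Kac, 1952). On a regular graph with $\delta\le d$ we have $2\sigma_ed^{1/2}=\mathbb EK_{xx}$. This is the semicircle threshold for positive definiteness, which also appears for priors with independent entries (Carter & Rossell, 2026).

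## 6. The covariance matrix and its posterior distribution

If $A$ is a complete set, then $\Sigma_{AA}\sim\mathrm{IW}(\delta,I)$ on any graph (Roverato, 2002). We now consider sets containing no edges, under an assumption of quasi-randomness. Let $J$ be the matrix of ones.

*Condition* 3. We have $d=o(p)$ and $\|G-(d/p)J\|=o(d)$.

All eigenvalues of $G$ but one are then $o(d)$. Hence $\operatorname{tr}(G^4)=O(d^4)+o(pd^3)$, and Condition 2 holds. Erdős–Rényi graphs with $\log p\ll d\ll p$ satisfy Condition 3 with probability tending to one (Lei & Rinaldo, 2015, Theorem 5.2). Put

$$
\sigma_0^2=\sigma^2(t_0,t_0)=\delta+\frac{(d-\delta)_+^2}{4d},\qquad \theta=\frac{(d-\delta)_+}{d+\delta},
$$

so that $\theta^2=1-\delta/\sigma_0^2$. For $x\ne y$ let $\rho_{xy}$ be the correlation of $X_x$ and $X_y$, and let

$$
\kappa_{xy}=1/\operatorname{var}(X_y\mid X_{\mathrm{cl}(x)\setminus\{y\}}).
$$

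**Theorem 4.** *Assume Conditions 1 and 3, and let $(x,y)$ be a uniformly chosen pair of distinct vertices. Then $\kappa_{xy}/\sigma_0^2\to1$ in probability, and*

$$
\delta^{1/2}\rho_{xy}(1-\rho_{xy}^2)^{-1/2}=\{\theta+o_p(1)\}\,T,
$$

*where $T$ has Student's distribution on $\delta$ degrees of freedom.*

On the complete graph the left side has exactly the distribution of $T$.

*Proof.* Condition 3 gives $\sum_x(d_x-d)^2=o(pd^2)$. By (6) and (14), $\Lambda_{\mathcal G}(\delta)\le pf(t_0)+o(\nu)$. Then (7), with all $s_x=t_0$, shows that $t_x=t_0+o(d)$ for all but $o(p)$ vertices.

First let $(x,y)$ be a uniformly chosen ordered pair of adjacent vertices. By Theorem 3(i), $K_{xy}/\sigma_0$ converges in distribution to $N(0,1)$. By Lemma 1, $K_{xy}\sim N(0,\kappa_{xy})$ given $K_{-x}$. Thus $\mathbb E\exp\{-u^2\kappa_{xy}/(2\sigma_0^2)\}\to e^{-u^2/2}$ for all $u$, and $\kappa_{xy}/\sigma_0^2\to1$ in probability.

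To pass to arbitrary pairs, regard the $X_v$ as vectors whose inner product is their covariance. Let $P_A$ be the projection on the span of $X_A$, and put $\tau_{xy}=\operatorname{tr}(P_{\mathrm{cl}(x)}P_{\mathrm{cl}(y)})$. Apply (3) at $y$ with $A=\mathrm{cl}(x)\cup\{y\}$. The sum $\sum_jr_j^2=\operatorname{tr}(P_AP_{\mathrm{cl}(y)})-1$ is within one of $\tau_{xy}$. Hence, uniformly over all $x\neq y$,

$$
\kappa_{xy}=\delta+\tau_{xy}+O_p(d^{1/2}). \tag{16}
$$

The matrices $(\tau_{xy})$ and $(\tau_{xy}^2)$ are positive semidefinite, with entries $O(d)$ and $O(d^2)$. For any positive semidefinite $Q$, Condition 3 gives the following form of the expander mixing lemma (Alon & Chung, 1988):

$$
\Big|\frac1{pd}\sum_{x,y}G_{xy}Q_{xy}-\frac1{p^2}\sum_{x,y}Q_{xy}\Big|\le o(1)\,\frac{\operatorname{tr}Q}{p}.
$$

The averages of $(\delta+\tau_{xy}-\sigma_0^2)^2$ over edges and over all pairs therefore differ by $o(d^2)$. The first has expectation $o(d^2)$, so the second does too. With (16), this proves the assertion about $\kappa_{xy}$.

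With probability tending to one, $y\notin\mathrm{cl}(x)$. Use the proof of Lemma 2 with $A=\{x,y\}$. We have $\rho_{xy}(1-\rho_{xy}^2)^{-1/2}=\beta(\gamma_x\Sigma'_{yy})^{-1/2}$, and $\beta$ has conditional variance $\Sigma'_{yy}-1/\kappa_{xy}$. The factor multiplying $T$ is thus $\{1-1/(\kappa_{xy}\Sigma'_{yy})\}^{1/2}$. By (3), $1/\Sigma'_{yy}=M_{yy}=\delta+O_p(\delta^{1/2})$, so this factor is $\theta+o_p(1)$. □

When $\delta=o(d)$ we have $\theta\to1$. The next theorem shows that the agreement with the complete graph then persists after any number of observations.

**Theorem 5.** *Assume Conditions 1 and 3, let $\delta=o(d)$, and fix $k$. Let $K\sim W_{\mathcal G}(\delta)$ and, given $K$, let $Y_1,\ldots,Y_n$ be independent $N(0,\Sigma)$. Choose a set $A$ of $k$ vertices uniformly and independently, and put $S=\sum_iY_{iA}Y_{iA}^{\mathrm T}$. Then*

$$
\sup_{n\ge0}\ \mathbb E\,d_{\mathrm{TV}}\big\{\mathcal L(\Sigma_{AA}\mid A,Y_1,\ldots,Y_n),\ \mathrm{IW}(\delta+n,I+S)\big\}\to0,
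$$

*where $\mathcal L$ denotes a conditional distribution and $d_{\mathrm{TV}}$ is total variation distance.*

The proof is in the Appendix.

The second distribution is the posterior of the saturated model, which uses neither the graph nor the observations outside $A$. So the constraints have no effect on this marginal inference in the limit, although they set almost all entries of $K$ to zero. The expectation is under the prior predictive distribution, and the theorem makes no claim about data from a fixed $\Sigma$. For $k\ge2$, Theorem 4 shows that $\delta=o(d)$ is necessary.

We finally consider the eigenvalues $\lambda_1\le\lambda_2\le\cdots$ of $K$. On the complete graph with $\delta$ fixed, $(p\lambda_1,\ldots,p\lambda_j)$ converges in distribution for each $j$ to a vector with positive finite entries. This is the hard edge limit of Ramírez & Rider (2009, Theorem 1), with their $\beta=1$ and $a=\delta-1$.

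**Corollary 2.** *Assume Conditions 1 and 3, with $\delta>2$ fixed. For each $j$, $(p\lambda_1,\ldots,p\lambda_j)$ has the same limiting distribution as on the complete graph.*

*Proof.* Let $v_x$ be the columns of $\Sigma^{1/2}$. The numbers $1/(p\lambda_i)$ are the eigenvalues of $Q=p^{-1}\sum_xv_xv_x^{\mathrm T}$. For a uniformly chosen $k$-set $A$, the matrix $Q_A=k^{-1}\sum_{x\in A}v_xv_x^{\mathrm T}$ has the same nonzero eigenvalues as $\Sigma_{AA}/k$.

Separate the terms with $\|v_x\|^2=1/\gamma_x>k^{1/4}$, and bound the sampling variance of the others in Frobenius norm. For $\gamma\sim\chi^2_\delta$ this gives

$$
\mathbb E\|Q-Q_A\|\le k^{-1/4}+2\,\mathbb E\{\gamma^{-1}1(\gamma^{-1}>k^{1/4})\}.
$$

Since $\delta>2$, the bound tends to zero as $k\to\infty$, uniformly in the graph. For fixed $k$, Theorem 5 with $n=0$ shows that $\Sigma_{AA}$ converges in distribution to $\mathrm{IW}(\delta,I_k)$. The result follows from Weyl's inequality on letting first $p$ and then $k$ tend to infinity (Billingsley, 1999, Theorem 3.2). □

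In particular, under the customary prior on these graphs, the largest eigenvalue of $\Sigma$ is of the same order $p$ as its trace, however slowly the degree grows.

## Appendix

### *Proofs*

*Proof of Proposition* 1. The edge terms of $L$ grow at most logarithmically, so a maximiser $t$ exists. Define $r_x\ge0$ and $\phi_x$ by

$$
\tanh r_x=\frac{s_x}{\delta+s_x},\qquad \phi_x=\log\cosh r_x,\qquad\text{so that}\qquad \frac{d\phi_x}{ds_x}=\frac{s_x}{(\delta+s_x)(\delta+2s_x)}.
$$

The term of $L$ belonging to the vertex $x$ has derivative $-(\delta+2s_x)/2$ in $\phi_x$, and is therefore strictly concave. For an edge,

$$
\log\sigma^2(s_x,s_y)=\log\delta+\phi_x+\phi_y-\log\cosh(r_x-r_y).
$$

Suppose that $r_x\ge r_y>0$, and put $D=r_x-r_y$ and $c_x=\sinh r_x\cosh r_x$. The Hessian of $\log\cosh D$ in $(\phi_x,\phi_y)$, multiplied on both sides by $\operatorname{diag}(\tanh r_x,\tanh r_y)$, is

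$$
\frac1{\cosh^2D}\begin{pmatrix}1&-1\\-1&1\end{pmatrix}+\tanh D\begin{pmatrix}-1/c_x&0\\0&1/c_y\end{pmatrix}.
$$

Its last diagonal entry is positive. Since $c_x-c_y=\cosh(r_x+r_y)\sinh D$, its determinant is

$$
\frac{\tanh^2D}{c_xc_y}\Big\{\frac{\cosh(r_x+r_y)}{\cosh D}-1\Big\}\ge0 .
$$

By symmetry and continuity, the edge terms are concave on the closed orthant. Hence $L$ is strictly concave in $\phi$, and $t$ is unique.

For (iii), join $t$ to $s$ by a segment in the coordinates $\phi$. By concavity and the optimality of $t$, the total increment of the edge terms is at most minus the initial derivative of the vertex terms. Thus

$$
L(t)-L(s)\ge\sum_x\int_{t_x}^{s_x}\frac{v(v-t_x)}{(\delta+v)(\delta+2v)}\,dv .
$$

The integral of the numerator is at least $|s_x-t_x|^3/6$, which gives (7).

Next,

$$
2(\delta+s_x)\frac{\partial L}{\partial s_x}=\sum_{y\in\mathrm{bd}(x)}\frac{s_y}{\delta+s_x+s_y}-s_x. \tag{A1}
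$$

This is nonnegative when $s_x=0$, so it vanishes at $t$ even on the boundary. This gives the equation in (6), and $t_x\le d_x$.

Let $\lambda$ be the largest eigenvalue of $G$. If $t\ne0$, the equation gives $\delta\|t\|^2<t^{\mathrm T}Gt$, so $\delta<\lambda$. Conversely, if $\delta<\lambda$, (A1) shows that $L$ initially increases from zero along a nonnegative eigenvector for $\lambda$. This proves (ii).

Finally, $L$ is a sum over connected components. Let $x$ minimise $t$ in its component. If $t_x>0$, the equation gives $t_x\ge d_xt_x/(\delta+2t_x)$, that is $\delta+2t_x\ge d_x$. If $t_x=0$, it forces $t=0$ on the component. By (ii), $\delta$ is then at least the largest eigenvalue of that component, and hence at least the minimum degree. □

*Proof of Lemma* 3. For the moment let $z>0$ be arbitrary. Put $R=(K+zI)^{-1}$, $g_x=R_{xx}$ and

$$
\epsilon_x(z)=K_{xx}+z-\frac1{g_x}-\sum_{y\in\mathrm{bd}(x)}K_{xy}^2g_y .
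$$

The system $\epsilon_x=0$ is the quadratic vector equation familiar for matrices with independent entries (Ajanki, Erdős & Krüger, 2019). We first show that

$$
\sum_x\mathbb E|\epsilon_x(z)|=O(\omega^{1/2}pd^2/z),\quad\text{uniformly in }z>0. \tag{A2}
$$

Fix $x$, use the notation of § 2·2, and let $R'=(K_{-x}+zI)^{-1}$. The matrix $B=R_{-x}-R'$ is positive semidefinite, with rank at most one and norm at most $1/z$. Let $R^\circ$ be $R'_{NN}$ with its diagonal set to zero, so that $\|R^\circ\|\le1/z$. Schur's formula $K_{xx}+z-1/g_x=w^{\mathrm T}R'_{NN}w$ gives

$$
\epsilon_x=w^{\mathrm T}R^\circ w-\sum_{y\in N}w_y^2B_{yy}. \tag{A3}
$$

Given $K_{-x}$, the vector $w$ has covariance $C^x=(\Sigma'_{NN})^{-1}$, a submatrix of $(\Sigma_{\mathrm{cl}(x)\mathrm{cl}(x)})^{-1}$. By Lemma 2,

$$
\mathbb E(C^x_{uu})^2=O(d^2),\qquad \mathbb E(C^x_{uv})^2=O(d)\quad(u\ne v),\qquad \mathbb E\|C^x\|_F^2=O(d^3).
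$$

The last sum in (A3) is at most $z^{-1}(\sum_yw_y^4)^{1/2}$, which has expectation $O(d^{3/2}/z)$. Given $K_{-x}$, the form $w^{\mathrm T}R^\circ w$ has variance at most $2\|C^x\|_F^2/z^2$. Its conditional mean satisfies

$$
|\operatorname{tr}(R^\circ C^x)|\le\sum_{u\ne v\in N}|R_{uv}C^x_{uv}|+\|C^x\|_F/z .
$$

A pair $u\ne v$ belongs to $\mathrm{bd}(x)$ for exactly $(G^2)_{uv}$ vertices $x$, and $\|R\|_F\le p^{1/2}/z$. The Cauchy–Schwarz inequality therefore gives

$$
\mathbb E\sum_x\sum_{u\ne v\in\mathrm{bd}(x)}|R_{uv}C^x_{uv}|\le\frac{p^{1/2}}z\Big\{O(d)\sum_{u,v}(G^2)_{uv}^2\Big\}^{1/2}=O(\omega^{1/2}pd^2/z).
$$

The other contributions total $O(pd^{3/2}/z)$. Since $\omega\ge1/d$, this proves (A2).

Next define

$$
F(z)=\sum_x\{(K_{xx}+z)g_x-1-\log g_x\}-\sum_{xy\in E}K_{xy}^2g_xg_y=-\sum_x\log g_x+\sum_{xy\in E}K_{xy}^2g_xg_y+\sum_x\epsilon_xg_x .
$$

The difference $F(z)-\log|K+zI|$ tends to zero as $z\to\infty$, and its derivative is $\sum_x\epsilon_xg_x'$. We have $g_x\le1/z$ and $|g'_x|\le1/z^2$. Integrating (A2), we obtain

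$$
\mathbb E\,\Big|\log|K+zI|+\sum_x\log g_x-\sum_{xy\in E}K_{xy}^2g_xg_y\Big|=O(\omega^{1/2}pd^2/z^2). \tag{A4}
$$

Now take $z=\zeta d\ge d^{5/6}\ge1$. Then $2\ell(K)\le\delta\log|K+zI|-\operatorname{tr}K$, and

$$
\operatorname{tr}K=\sum_xa_x+\sum_{xy\in E}K_{xy}^2(g_x+g_y)+\sum_x\epsilon_x-pz .
$$

By (A2) and (A4), $2\ell(K)\le\Psi(a)+\varepsilon'$ with $\mathbb E|\varepsilon'|=O(\zeta\nu)$, where

$$
\Psi(a)=\sum_x(\delta\log a_x-a_x)-\sum_{xy\in E}K_{xy}^2\,\frac{a_x+a_y-\delta}{a_xa_y}.
$$

For any $s\ge0$ we have $\Psi(\delta+s)=2L(s)+2\log q_s(K_E)$. It remains to round $a$.

Put $\bar s=\lceil2(\delta+cd)+z\rceil$ and $s_x=\min\{\lceil(a_x-\delta)_+\rceil,\bar s\}$. Since $a_x$ is the minimum of $v^{\mathrm T}(K+zI)v$ subject to $v_x=1$, we have $\gamma_x+z\le a_x\le K_{xx}+z$. Hence $\delta+s_x\ge z$ and

$$
|a_x-\delta-s_x|\le1+(\delta-z-\gamma_x)_++(K_{xx}+z-\bar s)_+ .
$$

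By chi-squared tail bounds and $z\ge d^{5/6}$, the right side has second moment $O(1)$. On $[z,\infty)^V$,

$$
|\partial\Psi/\partial a_x|\le(1+\delta/z)\Big(1+z^{-2}\sum_{y\in\mathrm{bd}(x)}K_{xy}^2\Big),
$$

and this bound has root mean square $O(\zeta^{-3})=O(d^{1/2})$. Thus $\mathbb E|\Psi(a)-\Psi(\delta+s)|=O(pd^{1/2})=O(\zeta\nu)$, which proves (12). □

*Proof of Theorem* 5. By Theorem 4 and $d=o(p)$, it suffices to treat an arbitrary sequence of sample sizes and a sequence of nonrandom sets $A=\{1,\ldots,k\}$ with two properties: $A$ contains no edges, and $\delta/\kappa_{xy}\to0$ in probability for all distinct $x,y\in A$.

Put $M=(\Sigma_{AA})^{-1}$. Given $K$ and the data $Y$, draw $M'$ from the density proportional to

$$
\psi(M')=|M'|^{(\delta+n-2)/2}\exp[-\tfrac12\operatorname{tr}\{M'(I+S)\}],
$$

taken to be zero outside the positive definite cone. We must show that the distributions of $(Y,M)$ and $(Y,M')$ are close in total variation. We do this by exchanging $M$ and $M'$ through a map which nearly preserves the joint density.

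Let $B=V\setminus A$ and $\xi_x=K_{BB}^{-1/2}K_{Bx}$. This vector ranges over the subspace $U_x=K_{BB}^{-1/2}\mathbb R^{\mathrm{bd}(x)}$, and

$$
M_{xx}=K_{xx}-\|\xi_x\|^2,\qquad M_{xy}=-\xi_x^{\mathrm T}\xi_y\quad(x\ne y).
$$

The vectors $Z_i=K_{BB}^{1/2}Y_{iB}+\sum_{x\in A}\xi_xY_{ix}$ are independent standard normal, and independent of $(K,Y_{1A},\ldots,Y_{nA},M')$. Use as coordinates $K_{BB}$, $Y$, the diagonal of $M$, the $\xi_x$ and $M'$. The joint density then has the form

$$
\varphi=h(K_{BB},Y)\,\psi(M)\psi(M')\exp\Big(-\frac12\sum_x\|\xi_x\|^2-\frac12\sum_i\|Z_i\|^2\Big). \tag{A5}
$$

We need two estimates. Lemma 2 gives $M=\delta I+O_p(\delta^{1/2})$, and $\|M^{-1}\|\le\sum_{x\in A}1/\gamma_x=O_p(1/\delta)$. The matrix $M^{1/2}SM^{1/2}$ is standard Wishart on $n$ degrees of freedom. Therefore

$$
\|S\|=O_p(n/\delta),\qquad M(I+S)=(\delta+n)I+O_p\{(\delta+n)^{1/2}\}.
$$

Also $\|(I+S)^{-1}\|=O_p\{\delta/(\delta+n)\}$. This is immediate for $n<k$, and for $n\ge k$ it holds because the smallest eigenvalue of that Wishart matrix is of exact order $n$ in probability. It follows that $M=(\delta+n)(I+S)^{-1}+O_p\{\delta(\delta+n)^{-1/2}\}$. The same expansion holds for the Wishart matrix $M'$, so

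$$
\|M-M'\|^2=O_p\{\delta^2/(\delta+n)\}. \tag{A6}
$$

In particular, the off-diagonal entries of both matrices are $O_p(\delta^{1/2})$.

For the second estimate let $\Pi_x$ be the projection on $U_x$, and let $\Gamma_x$ be the Gram matrix of the vectors $\Pi_x\xi_y$, for $y\in A'=A\setminus\{x\}$. The orthogonal complement of $U_x$ is $K_{BB}^{1/2}\mathbb R^{B\setminus\mathrm{bd}(x)}$. Eliminating the variables in $B\setminus\mathrm{bd}(x)$ by Schur's formula therefore gives

$$
\{\operatorname{cov}(X_{A'}\mid X_{\mathrm{cl}(x)})\}^{-1}=M_{A'A'}+\Gamma_x .
$$

The covariance matrix on the left has trace $\sum_{y\in A'}1/\kappa_{xy}=o_p(1/\delta)$, while $\|M\|=O_p(\delta)$. Hence $\Gamma_x$ is nonsingular with probability tending to one, and

$$
\|\Gamma_x^{-1}\|=o_p(1/\delta). \tag{A7}
$$

Define a map $\Theta$ by performing the following step for $x=1,\ldots,k-1$ in turn, always with the current values of the coordinates. Add to $\xi_x$ the unique vector $\Delta_x$ in the span of the $\Pi_x\xi_y$, $y\ne x$, such that

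$$
\Delta_x^{\mathrm T}\xi_y=M_{xy}-M'_{xy}\quad(y>x),\qquad \Delta_x^{\mathrm T}\xi_y=0\quad(y<x).
$$

Then replace $M'_{xy}$, for $y>x$, by the previous value of $M_{xy}$. If $\Gamma_x$ is singular, do nothing at this step. After the last step, exchange the diagonals of $M$ and $M'$, and put $\Delta_k=0$.

With the other coordinates fixed, step $x$ is a linear involution of $\xi_x$ and $(M'_{xy}:y>x)$. Thus $\Theta$ is a bijection which preserves Lebesgue measure. It fixes $K_{BB}$ and $Y$, and it exchanges $M$ and $M'$ unless a singular $\Gamma_x$ occurs.

By (A6) and (A7), $\|\Delta_x\|^2=o_p\{\delta/(\delta+n)\}$. This holds at every step by induction, because moving the $\xi_y$ by $o_p(1)$ changes the square root of the smallest eigenvalue of $\Gamma_x$ by $o_p(1)$ and so preserves (A7).

Step $x$ alters only the component of $\xi_x$ in the stated span. That component has squared length $m^{\mathrm T}\Gamma_x^{-1}m$, where $m=(M_{xy}:y\ne x)$ is $O_p(\delta^{1/2})$ both before and after the step. Hence $\sum_x\|\xi_x\|^2$ changes by $o_p(1)$.

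Each $Z_i$ changes by $v_i=\sum_x\Delta_xY_{ix}$, and $\sum_i\|v_i\|^2\le\|S\|\sum_x\|\Delta_x\|^2=o_p(1)$. The $v_i$ are independent of the $Z_i$, so $\sum_iv_i^{\mathrm T}Z_i=o_p(1)$. Hence $\sum_i\|Z_i\|^2$ also changes by $o_p(1)$.

By (A5), $(\varphi\circ\Theta)/\varphi\to1$ in probability. Both $\varphi$ and $\varphi\circ\Theta$ are probability densities, so their total variation distance is $\mathbb E\{1-(\varphi\circ\Theta)/\varphi\}_+$, which tends to zero. Applying $\Theta$ therefore changes the joint distribution by $o(1)$ in total variation. With probability tending to one it replaces $(Y,M)$ by $(Y,M')$, and the theorem follows. □
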